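# Maximal Update Parametrizations of Fourier Neural Operators: A Classification and Sharp Transfer Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a Fourier Neural Operator (FNO) on a proxy with fewer Fourier modes requires a rule for scaling the spectral weights with the mode cutoff $K$. Li, Yoo and Yang (2025) proposed the order $(d\log K)^{-1/2}$ for both their initialization scale $b$ and their Adam learning-rate factor $c$. We classify all such scalings for a fixed number of training steps, with no distributional assumption on the updates. Training is stable exactly when $b,c=O(1)$, and a stable scaling updates the spectral weights maximally exactly when $c=\Theta(1)$. The logarithmic scaling makes the spectral branch vanish. We then prove hyperparameter transfer. With Adam's stabilizer inside the square root and bounded data in $H^s$, $s>0$, the loss landscapes of a proxy with cutoff $K$ and of any larger model differ by at most $K^{-2s+o(1)}$. Initializing the additional modes at zero improves this to $K^{-4s+o(1)}$. Both exponents are optimal.

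## 1. Introduction

An FNO (Li et al., 2021) combines pointwise layers with convolutions that are parametrized in frequency space. In dimension $d$, a cutoff $K$ gives order $K^d$ spectral weights, so a hyperparameter search at large $K$ is expensive. For network width, the analogous difficulty is addressed by the Maximal Update Parametrization, or $\mu$P (Yang & Hu, 2021; Yang et al., 2022).

Li, Yoo and Yang (2025), henceforth LYY, initiated the study of $\mu$P in $K$. Assuming independent sub-Gaussian optimizer updates, their Theorem 3.5 states that $b,c\asymp(d\log K)^{-1/2}$ is a $\mu$P. It treats one scaling, and its consequences for transfer are supported by experiments. This leaves the following question.

> *Which scalings keep the spectral layers stable and learning, and how accurately does a small FNO then predict the tuning of a large one?*

**Theorem 1.1** (Informal version of Theorems 3.5 and 3.7). *An FNO trained by Adam is in $\mu$P if and only if $b=O(1)$ and $c=\Theta(1)$. For constant $b,c$ and data of smoothness $s$, the error in transferring the loss landscape from cutoff $K$ is $K^{-2s+o(1)}$ in the worst case. It is $K^{-4s+o(1)}$ if the new modes start at zero.*

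At $b=\Theta(1)$, the operator norm of a spectral layer diverges like $\sqrt{\log K}$. The main difficulty is to show that the features, which depend on the weights after the first step, never exploit this norm. We write the initial layer as convolution with truncated white noise. Differentiating with respect to that noise produces only translations and frequency projections. This leads to a class of random fields with bounded moments that is preserved by every operation in training.

Our contributions are as follows.

- We give necessary and sufficient conditions for stability and for maximal updates. They correct the logarithmic rule and remove the assumption on the updates.
- We bound all moments of the trained features, uniformly in the cutoff and the grid, for arbitrary bounded data.
- We prove transfer rates with optimal exponents, and give an initialization that doubles the exponent.

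## 2. Preliminaries

### 2.1 Parametric Partial Differential Equations

We learn the solution operator of a PDE from $M$ fixed pairs $(v^i,u^i)$ of inputs and solutions, all bounded pointwise by a constant $B\ge1$. The domain $\mathbb X$ is either $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ or a uniform periodic grid with more than $2K$ points on each axis. It carries the uniform probability measure. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb X)$. For features they include a sum over channels and an average over samples.

### 2.2 Fourier Neural Operators

Frequencies and shifts are measured in the maximum norm. Let $\Pi_K$ project onto the frequencies $|k|\le K$. Its range has a real orthonormal basis $(e_k)$, where $e_0=1$ and each pair $\pm k$ indexes $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$. An FNO of width $m$ and depth $L$ outputs $Qh_L$, where

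$$h_0=Pv,\qquad w_\ell=(W_\ell+\mathcal K_\ell)h_{\ell-1},\qquad h_\ell=\phi(w_\ell),\qquad \mathcal K_\ell h=\sum_{|k|\le K}r_{\ell,k}\,(e_k*h).$$

The matrices $r_{\ell,k}\in\mathbb R^{m\times m}$ are the real coordinates of the usual complex Fourier multipliers. The loss is $\mathcal L=\frac12\|Qh_L-u\|^2$. A mini-batch loss averages over a prescribed subset of the samples.

### 2.3 Adam and $\mu$Transfer

Let $\theta$ collect all parameters, and let $g_t$ be the gradient at $\theta_{t-1}$. Adam (Kingma & Ba, 2015) sets $\theta_t=\theta_{t-1}-\eta_0\Lambda\Psi_t$. Here $\eta_0$ is the master learning rate, $\Lambda$ is diagonal, and entrywise

$$\Psi_t=\frac{\operatorname{avg}_{\beta_1}(g)}{\sqrt{\operatorname{avg}_{\beta_2}(g^2)+\varepsilon_1^2}+\varepsilon_2},\qquad \operatorname{avg}_\beta(g)=\frac{\sum_{j=1}^t\beta^{t-j}g_j}{\sum_{j=1}^t\beta^{t-j}}.$$

We allow $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\varepsilon_1,\varepsilon_2\ge0$, with $0/0=0$, and write $\varepsilon=\varepsilon_1+\varepsilon_2$. The original algorithm has $\varepsilon_1=0$. The version analyzed by Yang & Littwin (2023) has $\varepsilon_1>0$. Each weight in $\operatorname{avg}_{\beta_2}$ is at least $\beta_2^{t-1}/t$, so

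$$|\Psi_t|\le (t\beta_2^{1-t})^{1/2}\quad\text{in every entry.}\tag{1}$$

$\mu$Transfer chooses the initialization and $\Lambda$ as functions of model size, with the aim that hyperparameters tuned at one size remain nearly optimal at another.

## 3. Theory

**Notations.** A subscript $t$ denotes a value after $t$ steps, and $\Delta_t$ denotes the change since initialization. For random variables, $X_K=O(1)$ means $\lim_{C\to\infty}\limsup_K\mathbb P(|X_K|>C)=0$. We write $X_K=\Theta(1)$ if also $1/X_K=O(1)$. The numbers $d,m,L,M,t$ and the stabilizers $\varepsilon_1,\varepsilon_2$ are fixed.

### 3.1 Problem setup

**Definition 3.1** (Parametrization, after LYY). A parametrization is a pair of functions $b(K),c(K)\ge0$. The entries of $r_{\ell,k}$ are initialized from $\mathcal N(0,b^2)$ and have learning rate $c\eta_0$. The entries of $P,W_\ell,Q$ are initialized as centered Gaussians with fixed positive variances and have learning rate $\eta_0$. All initial entries are independent.

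Like LYY, we normalize the additional multiplier $a(K)$ of an $abc$-parametrization to $1$.

Call a quantity $X_K(\eta_0)\geq 0$ *non-vanishing* if, for every $\alpha>0$, there are $\vartheta,\eta_*>0$ such that

$$\liminf_{K\to\infty}\mathbb P\big(X_K(\eta_0)\ge\vartheta\eta_0\big)\ge1-\alpha\qquad\text{for all }0<\eta_0\le\eta_*.$$

The threshold $\eta_*$ does not depend on $K$. It rules out accidental cancellation between steps.

**Definition 3.2** ($\mu$P for FNO). Each property below is required for all $1\le\ell\le L$ and $t\ge1$.

- **Stability:** $\|w_{\ell,0}\|,\|h_{\ell,0}\|=\Theta(1)$, and $\|w_{\ell,t}\|=O(1)$ for every $\eta_0$.
- **Feature learning:** $\|\Delta_tw_\ell\|$ is non-vanishing.
- **Maximal updates:** $\|(\Delta_t\mathcal K_\ell)h_{\ell-1,t}\|$ is non-vanishing.

A $\mu$P is a parametrization with all three properties.

The first two properties formalize Definition 3.2 of LYY. The third is the maximality condition of Yang & Hu (2021), which LYY use in their Lemma A.3.

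### 3.2 Classifying the parametrizations of FNO

**Assumption 3.3** (Activation). The activation is $\tanh$, GELU, or the Gaussian smoothing of ReLU known as $\sigma$-GELU.

We use four properties shared by these functions. All derivatives of positive order are bounded. There is no real zero other than possibly $0$. We have $(\phi^2)''(0)\ne0$. Finally, $\phi$ and $\phi'$ are holomorphic and polynomially bounded on $\{|\operatorname{Im}z|<|\operatorname{Re}z|/2\}$.

For $y\in\mathbb X$, put $\tau_yf=f(\cdot-y)$ and $\mathsf d_y=\tau_y-I$.

**Assumption 3.4** (Data). The domain and the data may vary with $K$, subject to the bound $B$ and to

$$\liminf_K\|v\|>0,\qquad \lim_{J\to\infty}\limsup_K\sup_{|y|\le1/J}\|\mathsf d_y(v,u)\|=0.$$

If $\varepsilon_1=0$, we also require $\|\mathsf d_y(v,u)\|\le B|y|^\sigma$ for some fixed $\sigma>0$.

The displayed conditions hold for all fixed bounded measurable data on the torus with $v\neq0$. They also hold for grid samples of such data if these are Riemann integrable. The additional condition allows jumps, such as those of piecewise constant Darcy coefficients with Lipschitz interfaces.

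**Theorem 3.5** (Main result). *Under Assumptions 3.3 and 3.4, the following hold for full-batch Adam.*

1. *A parametrization is stable if and only if $b=O(1)$ and $c=O(1)$.*
2. *Every stable parametrization has feature learning. A parametrization is a $\mu$P if and only if*
$$b(K)=O(1),\qquad c(K)=\Theta(1).$$
3. *For a stable parametrization and every $\eta_0$,*
$$\|\Delta_t\mathcal K_\ell\|_{\rm op}\le C\eta_0c,\qquad \|\mathcal K_{\ell,t}h_{\ell-1,t}\|=O(b+c).$$
*Deleting all spectral branches from the trained network changes its output by $O(b+c)$ in $L^2$.*
4. *Let $\varepsilon_1>0$, and let $b,c,\eta_0$ be bounded. For every $p<\infty$ we have $\mathbb E\|w_{\ell,t}\|_{L^p}^p\le C_p$. This bound is uniform over $K$, the domain, the mini-batch sequence and all data bounded by $B$. It does not need Assumption 3.4.*

The proof is in Appendix A.2. Non-degeneracy of the initial gradients is proved there and is not a hypothesis.

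### 3.3 Discussions on the result

**Regarding the logarithmic scaling.** The scaling of LYY is stable and learns features. By part 2, so does every bounded scaling, even $b=c=0$, because the matrices $W_\ell$ learn. Their proof also asserts maximal updates of $\mathcal K_\ell$, and part 3 shows that this assertion fails. The maximum of $K^d$ sub-Gaussian variables is $O(\sqrt{d\log K})$, but it need not be that large. For Adam it is bounded, by (1). This applies equally to real and complex multipliers.

**Regarding the standard parametrization.** Keeping $b$ and $c$ constant is already a $\mu$P in $K$. LYY observe a drift of the optimal learning rate under this choice, for instance for $3\le K\le24$ over 50,000 steps. Our results concern large $K$ at a fixed horizon. They do not exclude a benefit from rescaling in the range of those experiments.

### 3.4 Transfer rates and an algorithm

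Let $\xi=(\eta_0,b,c,\beta_1,\beta_2)$ range over a compact box $\Xi$ of allowed values with nonempty interior. Consider a proxy with cutoff $K$ and a target with cutoff $K'>K$, on a common domain that admits cutoff $K'$. They use the same mini-batches and the same initial values of their common parameters. The new modes of the target start either as in Definition 3.1 (*Gaussian extension*) or at zero (*zero extension*). In both cases all modes are trained.

Write $E_K(\xi)$ and $E_{K'}(\xi)$ for the two losses after $T$ steps. They may be evaluated on any subset of the samples, including samples that occur in no training batch.

**Definition 3.6.** For an integer $n\ge1$ and $0<\omega\le1$, the data are *$(n,\omega)$-regular at scale $K$* if

$$\|\mathsf d_y^j(v,u)\|_{L^{2n/j}}\le B\omega^{j/n}\qquad(1\le j\le n,\ |y|\le1/K).$$

For $n=1$, this is a bound on the $L^2$ modulus of continuity. After enlarging $B$, bounded data in $H^s(\mathbb T^d)$ are regular with $n=\lceil s\rceil$ and $\omega=K^{-s}$. So are grid samples of $C^s$ data. Both facts are checked in Appendix A.3.

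**Theorem 3.7** (Transfer). *Suppose that Assumption 3.3 holds, $\varepsilon_1>0$, and the data are $(n,\omega)$-regular at scale $K$. For every integer $q\ge0$ and all $\alpha,\gamma>0$, with probability at least $1-\alpha$,*

$$\|E_{K'}-E_K\|_{C^q(\Xi)}\le\begin{cases}C\omega^{2-\gamma}&\text{for Gaussian extension},\\ C\omega^{4-\gamma}&\text{for zero extension}.\end{cases}$$

*The constant is independent of $K,K',\omega$ and the domain, and depends on the data only through $B$ and $n$.*

*If $\varepsilon_1=0<\varepsilon_2$, the same bounds hold with $q=0$ and $\omega=K^{-s}$ for data in a bounded subset of $H^s(\mathbb T^d)$, $s>d/2$. Neither exponent can be increased.*

The smaller error is achieved by the following procedure.

> **Algorithm 1: Transfer by zero extension**
> 1. Fix a seed and find a minimizer $\xi_K$ of the proxy loss over a compact search set in $\Xi$.
> 2. Give the target the proxy's initial weights, and set its additional modes to zero.
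> 3. Train all target weights with $\xi_K$, without rescaling.

**Corollary 3.8.** *For either extension, let $\xi_*$ minimize $E_{K'}$ over the search set, and put $G=E_{K'}-E_K$. Then $E_{K'}(\xi_K)-E_{K'}(\xi_*)\le2\|G\|_\infty$. If $E_{K'}(\xi)-E_{K'}(\xi_*)\ge\mu|\xi-\xi_*|_2^2$ on that set, with $\mu>0$, then*

$$|\xi_K-\xi_*|_2\le\|\nabla G\|_\infty/\mu,\qquad E_{K'}(\xi_K)-E_{K'}(\xi_*)\le\|\nabla G\|_\infty^2/\mu.$$

*Proof.* Since $\xi_K$ minimizes $E_K$, the excess loss is at most $G(\xi_K)-G(\xi_*)$. Bound this by $2\|G\|_\infty$, or by $\|\nabla G\|_\infty|\xi_K-\xi_*|_2$ and use the growth condition. ∎

For $\varepsilon_1>0$, bounded $H^s$ data and $\mu$ bounded below, Algorithm 1 therefore loses at most $K^{-8s+o(1)}$ relative to tuning the same target directly.

## 4. Examples

We give two explicit calculations in place of numerical experiments. Both use the torus and one sample.

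### 4.1 The logarithmic scaling suppresses transport

Let $v=\cos2\pi x_1$ and $u=\sin2\pi x_1$, so that the task is translation by a quarter period. Without spectral branches, the output is a pointwise function of $v$. It is therefore even and orthogonal to $u$. By Theorem 3.5(3), under $b,c\asymp(\log K)^{-1/2}$ the relative error after any fixed number of steps is at least $1-O((\log K)^{-1/2})$. This holds at every fixed width, depth and master learning rate.

### 4.2 The transfer exponents are optimal

Take $m=L=1$, $\phi=\tanh$, $K'=K+1$ and $\omega=K^{-s}$. Let $v=u=\sqrt2\,\omega\cos(2\pi K'x_1)$. These data are bounded in $H^s\cap L^\infty$ and are $(n,\omega)$-regular. Fix $T\ge1$ and $b,c,\eta_0,\varepsilon>0$.

The only spectral weights that affect the loss are the two coordinates $r_\pm$ of the multiplier $R=(r_+-ir_-)/\sqrt2$ at the frequency of $v$. Substituting $x_1\mapsto K'x_1$ gives $\mathcal L=\omega^2F(\theta,\omega)$, where $F$ is smooth and independent of $K$, and

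$$F(\theta,0)=\tfrac12|PQ(W+R)-1|^2.$$

Hence $\Psi_t=\omega^2\nabla F(\theta_0,0)/\varepsilon+o(\omega^2)$, and the final loss is

$$\omega^2F(\theta_0,\omega)-\frac{\eta_0T\omega^4}{\varepsilon}\big\langle\nabla F(\theta_0,0),\Lambda\nabla F(\theta_0,0)\big\rangle+o(\omega^4).$$

In the proxy, $R$ is frozen at zero. For Gaussian extension we obtain, in distribution,

$$\omega^{-2}(E_{K'}-E_K)\to\tfrac12|PQ(W+R)-1|^2-\tfrac12(PQW-1)^2.$$

For zero extension we obtain

$$\omega^{-4}(E_{K'}-E_K)\to-\frac{c\eta_0T}{2\varepsilon}(PQ)^2(PQW-1)^2.$$

Both limits are almost surely nonzero. This proves the last assertion of Theorem 3.7.

## 5. Related Works

### 5.1 Neural PDE solvers and the analysis of FNOs

FNOs are due to Li et al. (2021). George et al. (2024) add modes during training, whereas Algorithm 1 adds them before training. Enlarging a network without changing its function is the idea of Net2Net (Chen et al., 2016). Koshizuka et al. (2024) study signal propagation in random FNOs, and Lanthaler et al. (2024) bound their discretization error. Ainslie et al. (2026) study spectral bias under Adam.

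### 5.2 $\mu$P and hyperparameter transfer

LYY is the closest work, and the problem and the parametrization class are theirs. Yang & Hu (2021) and Yang & Littwin (2023) classify width scalings. Hayou (2025) proves learning-rate transfer across width for linear networks. Ghosh et al. (2025) relate the value of transfer to convergence rates of losses and hyperparameters, and Corollary 3.8 is an argument of that kind. Wen et al. (2026) obtain sharp inverse-square-root rates in the width for polynomial networks at a fixed horizon, and treat growing horizons in a linear model. We know of no earlier transfer theorem for the mode cutoff.

Several of our tools have precedents. The splitting in Lemma A.1 parallels the Gaussian part and correction term of Tensor Programs. Golikov & Yang (2022) also propagate bounds on derivatives with respect to the weights. Gaining a second power of an approximation error through an adjoint problem is classical in finite element analysis; see Becker & Rannacher (2001).

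## 6. Conclusions and Limitations

**Conclusions.** Maximal updates in an FNO require a spectral learning rate of constant order. With constant scaling, hyperparameters transfer at a rate set by the smoothness of the data. Starting the new modes at zero doubles the exponent.

**Limitations.** We treat squared loss on periodic domains. Constants depend on the width, depth, sample count, horizon and stabilizers, and may be large. The lower bounds on updates use full batches and a small, $K$-independent master learning rate. For the original placement of Adam's stabilizer, the classification covers rough data, but the transfer rates need $s>d/2$. Zero extension defines a different target from Gaussian extension, and we do not claim that its optimal loss is lower.

## References

- Ainslie, C., Lai, C.-Y., Chattopadhyay, A. (2026). The dynamics of spectral bias in operator learning. arXiv:2611.34988.
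- Becker, R., Rannacher, R. (2001). An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica* 10.
- Chen, T., Goodfellow, I., Shlens, J. (2016). Net2Net: Accelerating learning via knowledge transfer. *ICLR*.
- George, R. J., Zhao, J., Kossaifi, J., Li, Z., Anandkumar, A. (2024). Incremental spatial and spectral learning of neural operators for solving large-scale PDEs. *TMLR*.
- Ghosh, N., Wu, D., Bietti, A. (2025). Understanding the mechanisms of fast hyperparameter transfer. arXiv:2512.22768.
- Golikov, E., Yang, G. (2022). Non-Gaussian tensor programs. *NeurIPS*.
- Hayou, S. (2025). A proof of learning rate transfer under $\mu$P. arXiv:2511.01734.
- Kingma, D. P., Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.
- Koshizuka, T., Fujisawa, M., Tanaka, Y., Sato, I. (2024). Understanding the expressivity and trainability of Fourier neural operator: A mean-field perspective. *NeurIPS*.
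- Lanthaler, S., Stuart, A. M., Trautner, M. (2024). Discretization error of Fourier neural operators. arXiv:2405.02221.
- Li, S., Yoo, S., Yang, Y. (2025). Maximal update parametrization and zero-shot hyperparameter transfer for Fourier neural operators. *ICML*. arXiv:2506.19396.
- Li, Z., et al. (2021). Fourier neural operator for parametric partial differential equations. *ICLR*.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- Taylor, M. E. (2011). *Partial Differential Equations III*, 2nd ed. Springer.
- Wen, G. G., Bietti, A., Ghosh, N., Misiakiewicz, T., Wu, D. (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
- Yang, G., Hu, E. J. (2021). Tensor programs IV: Feature learning in infinite-width neural networks. *ICML*.
- Yang, G., et al. (2022). Tensor programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.
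- Yang, G., Littwin, E. (2023). Tensor programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814.
- Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.

## Appendix A. Omitted theoretical results

### A.1 Technical lemmas

**Gradients.** Put $A_\ell=W_\ell+\mathcal K_\ell$. The backward fields are

$$\delta_L=\phi'(w_L)\odot Q^\top(Qh_L-u),\qquad \delta_\ell=\phi'(w_\ell)\odot A_{\ell+1}^*\delta_{\ell+1}\ \ (1\le\ell<L),\qquad\delta_0=A_1^*\delta_1.$$

Let $(f\star h)(y)=\int f(x)h(x-y)^\top dx$. The gradients in $P$, $W_\ell$, $Q$ and $r_{\ell,k}$ are the batch averages of

$$\int\delta_0v^\top,\qquad\int\delta_\ell h_{\ell-1}^\top,\qquad\int(Qh_L-u)h_L^\top,\qquad\int(\delta_\ell\star h_{\ell-1})\,e_k.\tag{2}$$

Define the tail $\mathsf t_J(f)=\|(I-\Pi_J)f\|$. For scalar fields, $f\star h$ has Fourier coefficients $\hat f\,\overline{\hat h}$. Cauchy–Schwarz gives

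$$\sum_k|\langle f\star h,e_k\rangle|\le C\|f\|\|h\|,\qquad\sum_{|k|>J}|\langle f\star h,e_k\rangle|\le C\,\mathsf t_J(f)\,\mathsf t_J(h).\tag{3}$$

**Tails and differences.** Averaging uniformly over the shifts, or the grid shifts, in $[-1/J,1/J]^d$ gives

$$\mathsf t_J(f)^2\le\operatorname{avg}_{y}\|\mathsf d_y^nf\|^2.\tag{4}$$

Indeed, if $|k_i|>J$, the average of $e^{2\pi ik_iy_i}$ has modulus at most $J/(2|k_i|)\le1/2$. On an axis with $N$ points, this follows by summing at least $N/J$ terms of a geometric series and using $|k_i|\le N/2$. So $|1-e^{2\pi ik\cdot y}|^2$ has average at least $1$. Jensen's inequality and Parseval's identity give (4).

**Two classical inequalities.** Let $1<p<\infty$.

*Riesz.* The operators $\Pi_J$ are uniformly bounded on $L^p(\mathbb T^d)$. So are products of one-dimensional multipliers with bounded supremum and variation (Zygmund, 1959, Ch. VII, and summation by parts). The same bound holds uniformly on grids with $N_i>2J$. To see this, extend a grid function to a step function, apply the multiplier $\prod_i\mathbf 1_{|k_i|\le J}\operatorname{sinc}^{-2}(\pi k_i/N_i)$, and average over cells. This composition is the grid projection, and its first and last maps are contractions.

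*Meyer.* For a standard Gaussian vector $z$ and a smooth vector field $U$,

$$\mathbb E\Big|\sum_k(z_kU_k-\partial_{z_k}U_k)\Big|^p\le C_p\,\mathbb E\big(|U|_2^p+|\nabla U|_{\rm HS}^p\big),\tag{5}$$

where $C_p$ does not depend on the dimension (Nualart, 2006, §1.5).

**Random fields.** Let $z$ be the finite vector of standard Gaussians that generates the initialization. For each layer and matrix entry, write $(z_k)$ for its spectral Gaussians, and put

$$\zeta_J=\sum_{|k|\le J}z_ke_k,\qquad D_y=\sum_ke_k(y)\,\partial_{z_k}.$$

That entry of $\mathcal K_{\ell,0}$ is $f\mapsto b\,\zeta_K*f$. The *basic derivatives* are all the operators $D_y$, the derivatives in the Gaussians of $P,W_\ell,Q$, and the derivatives in $\xi$. They commute.

A *field* is a smooth map $(z,\xi)\mapsto f\in L^\infty(\mathbb X)$. Scalars count as constant fields, and vector fields are treated componentwise. Define

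$$[f]_{q,p}=\sup_{\xi,\partial}\Big(\mathbb E\int|\partial f|^p\Big)^{1/p},$$

where $\partial$ runs over compositions of at most $q$ basic derivatives.

We consider families indexed by the cutoffs, the domain and the data. Let $\mathcal S$ consist of the families of fields for which each $[f]_{q,p}$ is uniformly bounded. Let $\mathcal C$ consist of the families of parameter vectors $\rho(z,\xi)$ for which $\mathbb E|\partial\rho|_2^p$ is uniformly bounded, for each $p$ and each order of $\partial$. We identify spectral coordinates $(\rho_k)$ with the kernel $\sum_k\rho_ke_k$.

**Lemma A.1** (Gaussian convolution). *For $p\ge2$ and every field $f$, which may depend on $\zeta_J$,*

$$[\zeta_J*f]_{q,p}\le C_{q,p}[f]_{q+1,p}.$$

*The constant is independent of $J$ and the domain.*

*Proof.* Fix $x$ and set $U_k=\int e_k(y)(\Pi_Jf)(x-y)\,dy$. Then

$$(\zeta_J*f)(x)=\sum_k(z_kU_k-\partial_{z_k}U_k)+\int(\Pi_JD_yf)(x-y)\,dy.$$

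Parseval's identity gives $|U|_2\le\|f\|$ and

$$\sum_{j,k}|\partial_{z_j}U_k|^2\le\sum_j\|\partial_{z_j}f\|^2=\int\|D_yf\|^2dy.$$

Apply (5) conditionally on the other Gaussians. Since $p\ge2$, the first term has $L^p$ norm at most $C[f]_{1,p}$. Minkowski's inequality and the Riesz bound give the same estimate for the second term, jointly in $z$ and $x$. This settles $q=0$.

For the operator $D_y$ belonging to $\zeta_J$,

$$D_y(\zeta_J*f)=\zeta_J*D_yf+\tau_y\Pi_Jf.$$

All other basic derivatives commute with this convolution. Thus $\partial(\zeta_J*f)$ equals $\zeta_J*\partial f$ plus at most $q$ translated projections of lower derivatives of $f$. The case $q=0$ and the Riesz bound finish the proof. ∎

Call a smooth function *tempered* if it and all its derivatives grow at most polynomially. The *admissible operations* are:

1. applying a fixed tempered function to finitely many fields;
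2. translations, reflection, the projections $\Pi_J$, and basic derivatives;
3. convolution with $\zeta_J$;
4. convolution with a kernel from $\mathcal C$.

Adjoints of convolutions are obtained by conjugating with reflection.

**Lemma A.2** (Moments along training). *Admissible operations preserve $\mathcal S$. The initial forward and backward fields belong to $\mathcal S$. If $\varepsilon_1>0$, then $g_t,\Delta_t\theta\in\mathcal C$, and all trained fields belong to $\mathcal S$. In that case the diagonal matrices $\Gamma_{t,j}=\partial\Psi_t/\partial g_j$ also preserve $\mathcal C$.*

*These statements hold for any diagonal $\Lambda(\xi)$ whose entries and their derivatives are uniformly bounded.*

*Proof.* For operation 1, use the chain rule and Hölder's inequality. For operation 2, only the Riesz bound is needed. Operation 3 is Lemma A.1. For operation 4, use Leibniz's rule, Hölder's inequality and $\|\rho*f\|_{L^p}\le\|\rho\|\|f\|_{L^p}$.

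Suppose that $\Delta_j\theta\in\mathcal C$ for $j<t$. The fields at those times arise from the data and from constant fields in $\mathcal S$ by boundedly many admissible operations. Hence they lie in $\mathcal S$. By (2), (3) and Leibniz's rule, $g_1,\dots,g_t\in\mathcal C$.

For $\varepsilon_1>0$, the function $\Psi_t$ is tempered in $g$, smooth in $\xi$, and zero at $g=0$ for all $\xi$. Fix a composition $\partial$. Let $G_i$ be the sum of $|\partial'g_{j,i}|$ over $j\le t$ and all subcompositions $\partial'$ of $\partial$, including the empty one. The chain rule gives

$$|\partial\Psi_{t,i}|\le CG_i(1+|G|_2)^C,\qquad|\partial(\Gamma_{t,j})_{ii}|\le C(1+|G|_2)^C.$$

All moments of $|G|_2$ are bounded. The first estimate gives $\Delta_t\theta\in\mathcal C$, which closes the induction. The second gives the claim about $\Gamma_{t,j}$. ∎

Now attach a scale $J$ and a number $\omega\in(0,1]$ to each member of a family. Write $X\preceq\omega^a$ if $X\le C_\gamma\omega^{a-\gamma}$ uniformly, for every $\gamma>0$. Let $\mathcal R$ consist of those $f\in\mathcal S$ for which

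$$[\mathsf d_y^jf]_{q,2n/j}\preceq\omega^{j/n}\qquad(q\ge0,\ 1\le j\le n,\ |y|\le1/J).$$

This class contains the constant fields of $\mathcal S$ and all data that are $(n,\omega)$-regular at scale $J$.

**Lemma A.3** (Regularity). *Admissible operations, with any cutoffs, preserve $\mathcal R$. Every $f\in\mathcal R$ satisfies $\mathbb E\sup_\xi\mathsf t_J(f)^2\preceq\omega^2$.*

*Proof.* On any probability space, if all moments of $\chi$ and $X$ are bounded, then

$$\|X\|_{L^p}\preceq\omega^a\quad\Longrightarrow\quad\|\chi X\|_{L^p}\preceq\omega^a.\tag{6}$$

To see this, use Hölder's inequality with an exponent slightly above $p$. Then interpolate that norm of $X$ between $L^p$ and $L^{2p}$.

Translations, projections, derivatives and convolutions commute with $\mathsf d_y$, and reflection replaces $y$ by $-y$. Since $2n/j\ge2$, operations 2–4 are covered by the Riesz bound, Lemma A.1, and Young's inequality combined with (6).

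For operation 1, iterate the identities

$$\mathsf d_yF(f)=\Big(\int_0^1\nabla F(f+\lambda\mathsf d_yf)\,d\lambda\Big)\cdot\mathsf d_yf,\qquad\mathsf d_y(fh)=(\mathsf d_yf)\,\tau_yh+f\,\mathsf d_yh.$$

They express $\mathsf d_y^jF(f)$ as a finite sum of products. Each product consists of a member of $\mathcal S$ and translates of components of $\mathsf d_y^{j_i}f$, with $j_i\geq1$ and $\sum_ij_i=j$. Distribute the basic derivatives over the factors. Hölder's inequality with exponents $2n/j_i$, followed by (6), gives the required bound.

Finally, (4) gives $\mathbb E\,\mathsf t_J(\partial f)^2\preceq\omega^2$ for every $\xi$-derivative $\partial$. Apply the Sobolev embedding on $\Xi$ to the Hilbert-valued function $(I-\Pi_J)f$. ∎

For the case $\varepsilon_1=0$ we use an event $\mathcal Z$. On it, $|z_k|\le Z\sqrt{\log(2+|k|)}$ for all spectral Gaussians, and the remaining Gaussians are bounded by $Z$. A union bound shows that $\mathbb P(\mathcal Z)\to1$ as $Z\to\infty$, uniformly in the cutoff.

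For fixed $\ell,t$, define $\chi_0=1$, $\tilde\delta_\ell=\delta_{\ell,0}$, and

$$\chi_j=\int_0^1\phi'(w_{j,0}+\lambda\Delta_tw_j)\,d\lambda,\qquad\tilde\delta_{j-1}=\chi_{j-1}\odot A_{j,0}^*\tilde\delta_j\qquad(1\le j\le\ell).$$

**Lemma A.4** (Bounds and continuity). *Under the hypotheses of Theorem 3.5, let $b,c=O(1)$. The fields $w_{j,t}$, $h_{j,t}$, $\delta_{j,t}$, $\tilde\delta_j$ and $\zeta_K*h_{j,t}$ have norm $O(1)$. As $\eta_0\to0$, their $L^2$ distances from their values at $\eta_0=0$ tend to zero in probability, uniformly in $K$.*

*Proof.* If $\varepsilon_1>0$, these fields and their $\eta_0$-derivatives lie in $\mathcal S$. Both claims follow.

Let $\varepsilon_1=0$, and work on $\mathcal Z$ with $\eta_0$ bounded. Let $\mathcal H$ consist of the families that are bounded in $L^2$ and satisfy $\|\mathsf d_yf\|\le C|y|^\sigma$ for some $\sigma>0$. By (4) and Parseval's identity, these are exactly the families bounded in some Sobolev norm of positive order. On grids, that norm is defined by the discrete Fourier transform.

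The data belong to $\mathcal H$, and Lipschitz functions preserve it. So do multipliers of at most logarithmic growth. By (1), these include all linear maps in the network and their adjoints. For $f\in\mathcal H$, splitting at frequency $J$ gives

$$\|\chi f\|\le CJ^{d/2}\|\chi\|+CJ^{-\sigma}\|\chi\|_\infty.\tag{7}$$

Apply (7) with $\mathsf d_y\chi$ in place of $\chi$, taking $J$ to be a small negative power of $|y|$. This shows that $\chi f\in\mathcal H$ whenever $\chi\in\mathcal H$ is uniformly bounded. Hence all the listed fields lie in $\mathcal H$.

For continuity, proceed through the forward pass and then the backward pass. By (1), each linear map changes by $O(\eta_0)$ in operator norm. A difference that lies in $\mathcal H$ and tends to zero in $L^2$ also tends to zero in some positive Sobolev norm, by interpolation. Its image under an initial linear map therefore tends to zero in $L^2$. The functions $\phi$ and $\phi'$ are Lipschitz, and (7) handles products with the bounded factors $\phi'(w_j)$ and $\chi_j$. These estimates are uniform in $K$. Finally let $Z\to\infty$. ∎

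**Lemma A.5** (Non-degeneracy). *Under Assumptions 3.3 and 3.4, let $b=O(1)$. At initialization, all of $\|h_j\|$, $\|w_\ell\|$, $|\nabla_{W_\ell}\mathcal L|_2$ and $|\nabla_{r_\ell}\mathcal L|_2$ are $\Theta(1)$.*

*Proof.* The upper bounds follow from Lemma A.2, (2) and (3). For every $\omega>0$ there is a $J$ such that the data are $(1,\omega)$-regular at scale $J$ for all large $K$. Lemma A.3 therefore gives

$$\lim_{J\to\infty}\limsup_K\mathbb E\,\mathsf t_J(f)^2=0\tag{8}$$

for $f=h_j$, for $f=\mathcal K_jh_{j-1}$, and for their derivatives in the matrices $W_\ell$.

Fix any subsequence and any events $\mathcal A_K$ with probabilities bounded below. Call $X_K$ *null* if $X_K\mathbf 1_{\mathcal A_K}\to0$ in probability. If $1/X_K$ is not $O(1)$, then $X_K$ is null for some such choice. So it suffices to exclude nullity.

**Step 1: partial derivatives in $z$ of a null scalar $X\in\mathcal S$ are null.** This is a quantitative form of the locality of the Malliavin derivative. Partial derivatives stay in $\mathcal S$, because $\partial_{z_k}=\int e_k(y)D_y\,dy$. Write $X'$ for the derivative in one coordinate $z_i$. Gaussian integration by parts gives

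$$\mathbb E\frac{(X')^2}{1+X^2/\vartheta^2}=\vartheta\,\mathbb E\big[\arctan(X/\vartheta)\,(z_iX'-X'')\big]\le C\vartheta.$$

Thus $\mathbb P(|X|\le\vartheta,\ |X'|\ge\alpha)\le2C\vartheta/\alpha^2$. Let $K\to\infty$ and then $\vartheta\to0$.

**Step 2: no $\|h_j\|^2$ or $\|w_j\|^2$ is null.** Suppose that $\|h_j\|^2$ is null, with $j\ge1$. The function $|\phi|$ is bounded below on each set $\{\vartheta\le|x|\le1/\vartheta\}$, and $\|w_j\|_{L^4}=O(1)$. Hence $\|w_j\|^2$ is null.

The Laplacian of $\|w_j\|^2$ in the first row of $W_j$ is $2\|h_{j-1}\|^2$. By Step 1, nullity descends to $\|h_0\|^2$. Its Laplacian in the first row of $P$ is $2\|v\|^2$, which is not null.

For the remaining steps, fix $\ell$ and let $\partial$ be the derivative in $W_\ell$ in the direction of the identity matrix. Thus $\partial w_\ell=h_{\ell-1}$.

**Step 3: for $j\ge\ell$, if $\partial\|h_j\|^2$ is null, then so is $\partial\|w_j\|^2$.** Put $F=\phi^2$, $w=w_j$, and

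$$w^J=W_jh_{j-1}+\Pi_J\mathcal K_jh_{j-1},\qquad\Phi(\lambda)=\langle F'(\lambda w),\partial w\rangle.$$

Evaluate $\partial\|h_j\|^2$ at the point where $W_j$ and the spectral Gaussians of layer $j$ with $|k|\le J$ have been multiplied by $\lambda$. The result is

$$\big\langle F'(w+(\lambda-1)w^J),\ \partial w+\mathbf 1_{j>\ell}(\lambda-1)\partial w^J\big\rangle.$$

For fixed $J$, each $\lambda$-derivative at $1$ is a finite combination of partial derivatives of $\partial\|h_j\|^2$ with $O(1)$ coefficients. It is null by Step 1. Let $J\to\infty$, using (8), Cauchy–Schwarz and the moment bounds, which are uniform in $J$. All derivatives at $1$ of $\lambda\Phi(\lambda)$ if $j>\ell$, or of $\Phi$ if $j=\ell$, are then null. In both cases every $\Phi^{(i)}(1)$ is null.

The function $\Phi$ is holomorphic on $\{|\operatorname{Im}\lambda|<\operatorname{Re}\lambda/2,\ |\lambda|<2\}$. Its supremum there is $O(1)$, as is $\sup_{[0,1]}|\Phi''|$.

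Consider deterministic functions obeying fixed bounds of these two kinds. If all their derivatives at $1$ tend to zero, Montel's theorem and the identity theorem show that they tend to zero on $(0,1]$. The bound on the second derivative then forces their first derivatives at $0$ to tend to zero. Consequently, for each $\vartheta>0$ there is an $N$ such that, within this class,

$$\max_{i\le N}|\Phi^{(i)}(1)|\le1/N\quad\Longrightarrow\quad|\Phi'(0)|\le\vartheta.$$

The random function $\Phi$ belongs to such a class with probability arbitrarily close to one. So $\Phi'(0)=\frac12F''(0)\,\partial\|w\|^2$ is null, and $F''(0)\ne0$.

**Step 4: the gradients.** Suppose that $\partial\mathcal L$ is null. Its Laplacian in the first row of $Q$ is $\partial\|h_L\|^2$. Alternate Step 3 with the Laplacian in the first row of $W_j$, for $j>\ell$. This shows that $\partial\|w_\ell\|^2$ is null. Then $\partial^2\|w_\ell\|^2=2\|h_{\ell-1}\|^2$ is null, contradicting Step 2.

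Hence $\partial\mathcal L=\operatorname{tr}\nabla_{W_\ell}\mathcal L=\langle\delta_\ell,h_{\ell-1}\rangle$ is $\Theta(1)$. This proves the claim for $W_\ell$. Splitting the inner product at a frequency $J\le K$ gives

$$|\partial\mathcal L|\le C_J|\nabla_{r_\ell}\mathcal L|_2+\|\delta_\ell\|\,\mathsf t_J(h_{\ell-1}).$$

By (8), a large fixed $J$ makes the last term arbitrarily small with probability arbitrarily close to one. This proves the claim for $r_\ell$. ∎

### A.2 Proof of Theorem 3.5

**Stability and upper bounds.** Part 4 is contained in Lemma A.2. Lemmas A.4 and A.5 show that $b,c=O(1)$ implies stability.

By (1), every entry of $\Delta_tr_{\ell,k}$ is at most $C\eta_0c$ in absolute value. Parseval's identity gives $\|\Delta_t\mathcal K_\ell\|_{\rm op}\le C\eta_0c$. Lemma A.4 gives $\|\mathcal K_{\ell,0}h_{\ell-1,t}\|=O(b)$. If $\bar h_\ell$ denotes the features after deleting the spectral branches, then

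$$\|h_{\ell,t}-\bar h_\ell\|\le C\|W_{\ell,t}\|_{\rm op}\|h_{\ell-1,t}-\bar h_{\ell-1}\|+C\|\mathcal K_{\ell,t}h_{\ell-1,t}\|.$$

Induction on $\ell$ proves part 3.

**Feature learning and maximal updates.** Let $b,c=O(1)$. In this part, $o(1)$ means convergence to zero in probability as $\eta_0\to0$, uniformly in $K$. Write $g=g_1$. Lemma A.4, (2) and (3) give $|g_j-g|_1=o(1)$ for $j\le t$.

For a coordinate $i$, put $d_i=\max_{j\le t}|g_{j,i}-g_i|$. For each $j\le t$,

$$\Psi_{j,i}\,g_i\ge\frac{g_i^2}{3(|g_i|+\varepsilon)}-Cd_i.$$

Indeed, if $d_i\le|g_i|/2$, all gradients in this coordinate have the same sign and have modulus in $[|g_i|/2,3|g_i|/2]$. The formula for $\Psi_j$ then gives the bound. Otherwise $|g_i|<2d_i$, and (1) gives it.

Sum over $j$ and over the coordinates of a parameter block $I$ with learning rate $c_I\eta_0$. Using (1) once more, every $\tilde g_I$ with $|\tilde g_I-g_I|_1=o(1)$ satisfies

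$$-\langle\Delta_t\theta_I,\tilde g_I\rangle\ge t\,c_I\eta_0\left(\frac{|g_I|_2^2}{3(|g_I|_2+\varepsilon)}-o(1)\right).\tag{9}$$

Take $I=r_\ell$, and form $\tilde g_I$ from $\delta_{\ell,0}\star h_{\ell-1,t}$ as in (2). The left side of (9) is then $-\langle(\Delta_t\mathcal K_\ell)h_{\ell-1,t},\delta_{\ell,0}\rangle$. We have $\|\delta_{\ell,0}\|=O(1)$, and $|g_I|_2=\Theta(1)$ by Lemma A.5. Cauchy–Schwarz gives maximal updates when $c=\Theta(1)$.

Next, use $\Delta_tw_j=(\Delta_tA_j)h_{j-1,t}+A_{j,0}\Delta_th_{j-1}$ and $\Delta_th_j=\chi_j\odot\Delta_tw_j$. These give the exact identity

$$\langle\Delta_tw_\ell,\delta_{\ell,0}\rangle=\langle(\Delta_tP)v,\tilde\delta_0\rangle+\sum_{j=1}^\ell\langle(\Delta_tA_j)h_{j-1,t},\tilde\delta_j\rangle.$$

At $\eta_0=0$ we have $\tilde\delta_j=\delta_{j,0}$. By Lemma A.4, (9) therefore applies to every block on the right. All leading terms in (9) are nonnegative, and the one for $W_\ell$ is $\eta_0\Theta(1)$. So $\|\Delta_tw_\ell\|$ is non-vanishing for every bounded $c$.

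**Necessity.** Suppose that $b$ is unbounded. Write $\mathcal K_{1,0}=b\mathcal K^\circ$ and $X=\|\mathcal K^\circ h_0\|^2$. Conditionally on $P$, this is a nonnegative Gaussian quadratic form with mean $m\|\Pi_Kh_0\|^2$. That mean does not involve $b$, and it is $\Theta(1)$ by Lemma A.5 and (8).

Diagonalizing such a form gives $\mathbb Ee^{-\lambda X}\le(2\lambda\mathbb EX)^{-1/2}$. Markov's inequality then gives $\mathbb P(X\le\vartheta\mathbb EX)\le\sqrt{e\vartheta}$. Hence $X=\Theta(1)$, and $\|w_{1,0}\|\ge b\sqrt X-O(1)$ is not $O(1)$.

Suppose next that $b$ is bounded and $c$ is unbounded. After one step,

$$w_{1,1}=(W_{1,1}+\mathcal K_{1,0})h_{0,1}+cY,$$

where $Y$ is the value of $(\Delta_1\mathcal K_1)h_{0,1}$ at $c=1$. Neither $Y$ nor the first term depends on $c$. The first term has norm $O(1)$, since it is the value at $c=0$. The norm of $Y$ is non-vanishing. So stability fails for small fixed $\eta_0$, which completes part 1.

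Finally, if a stable parametrization has $\liminf_Kc(K)=0$, part 3 excludes maximal updates. This completes part 2. ∎

### A.3 Proof of Theorem 3.7

**An interpolating model.** Set $\iota=1$ for Gaussian extension and $\iota=0$ for zero extension. For $\lambda\in[0,1]$, train a model with cutoff $K'$ whose initial kernel entries are

$$b\big(\zeta_K+\iota\lambda(\zeta_{K'}-\zeta_K)\big).$$

Give the new modes the learning rate $\lambda c\eta_0$. The final loss $E(\xi,\lambda)$ equals $E_K$ at $\lambda=0$ and $E_{K'}$ at $\lambda=1$.

First let $\varepsilon_1>0$. Treat $\lambda$ as one more coordinate of $\xi$, and define $\mathcal R$ at scale $J=K$. By Lemmas A.2 and A.3, all forward and backward fields belong to $\mathcal R$.

**The adjoint identity.** A dot denotes differentiation in $\lambda$. Let $H_j$ be the Hessian of the $j$-th batch loss at $\theta_{j-1}$. Then

$$\dot\theta_t-\dot\theta_{t-1}=-\eta_0\dot\Lambda\Psi_t-\eta_0\Lambda\sum_{j\le t}\Gamma_{t,j}H_j\dot\theta_{j-1}.$$

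Let $\nu_T$ be the gradient of the evaluation loss at $\theta_T$, and define

$$\nu_{j-1}=\nu_j-\eta_0H_j\sum_{t=j}^T\Gamma_{t,j}\Lambda\nu_t.$$

Pair the equation for $\dot\theta_t$ with $\nu_t$ and sum over $t$. The matrices $H_j$, $\Gamma_{t,j}$ and $\Lambda$ are symmetric, so the sum telescopes to

$$\dot E=\langle\nu_0,\dot\theta_0\rangle-\eta_0\sum_{t=1}^T\langle\nu_t,\dot\Lambda\Psi_t\rangle.\tag{10}$$

Both terms involve only the new modes.

**Structure of the adjoint vectors.** Call a member of $\mathcal C$ a *correlation* if each of its kernel entries is a sum of boundedly many terms $\Pi_{K'}(f\star h)$ with $f,h\in\mathcal R$. By (2), the gradients $g_j$ and the vector $\nu_T$ are correlations.

We claim that $H_j\rho$ is a correlation for every $\rho\in\mathcal C$. Differentiate the forward and backward passes with respect to $\theta$ in the direction $\rho$, holding that direction fixed. Denote the resulting fields by primes. For example,

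$$w_\ell'=\rho_{W_\ell}h_{\ell-1}+\rho_{r_\ell}*h_{\ell-1}+A_\ell h_{\ell-1}',\qquad h_\ell'=\phi'(w_\ell)\odot w_\ell'.$$

The equations for $\delta_\ell'$ likewise use only admissible operations, so $h_\ell',\delta_\ell'\in\mathcal R$. The kernel part of $H_j\rho$ is the projected batch average of $\delta_\ell'\star h_{\ell-1}+\delta_\ell\star h_{\ell-1}'$. Its matrix entries are spatial means of members of $\mathcal R$. By (3), it belongs to $\mathcal C$, and the claim follows.

Since $\Gamma_{t,j}\Lambda$ preserves $\mathcal C$, backward induction shows that every $\nu_t$ is a correlation.

**Counting tails.** Collect the boundedly many fields that occur in the correlations $g_j$ and $\nu_t$, together with their convolutions with the kernels $\zeta_{K'}$. All of them belong to $\mathcal R$. Let $\Sigma$ be the supremum of their tails $\mathsf t_K$ over $(\xi,\lambda)$. Lemma A.3 gives $\mathbb E\Sigma^2\preceq\omega^2$.

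The first term of (10) is $\iota b$ times a bounded number of terms of the form

$$\langle f\star h,\zeta_{K'}-\zeta_K\rangle=\big\langle(I-\Pi_K)f,\ (I-\Pi_K)(\zeta_{K'}*h)\big\rangle.$$

Each is at most $\Sigma^2$ in absolute value. For the second term, (3) bounds the $\ell^1$ norms of $\nu_t$ and $g_j$ on the new modes by $C\Sigma^2$. Moreover, $|\Psi_t|\le\varepsilon^{-1}\max_{j\le t}|g_j|$ entrywise. Integrating (10) over $\lambda$ gives

$$\|E_{K'}-E_K\|_{C^0(\Xi)}\le C(\iota\Sigma^2+\Sigma^4).\tag{11}$$

Markov's inequality for $\Sigma^2$ proves the theorem for $q=0$.

Both losses belong to $\mathcal S$. By the Sobolev embedding, their $C^{q'}(\Xi)$ norms have uniformly bounded moments for every $q'$. Apply the interpolation inequality

$$\|G\|_{C^q}\le C\|G\|_{C^0}^{1-q/q'}\|G\|_{C^{q'}}^{q/q'}$$

to $G=E_{K'}-E_K$ with $q'$ large. This proves the theorem for all $q$.

**The case $\varepsilon_1=0<\varepsilon_2$.** Now $\Psi_t=U(g)/(V(g)+\varepsilon_2)$, where $U$ is linear and $V$ is a weighted Euclidean norm. Away from the origin, its gradient is

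$$\frac{\nabla U}{V+\varepsilon_2}-\frac{U\,\nabla V}{(V+\varepsilon_2)^2}.$$

This is bounded and extends continuously to the origin. So $\Psi_t$ is $C^1$, the matrices $\Gamma_{t,j}$ are bounded, and (10) remains valid.

Work on $\mathcal Z$. Redefine $\mathcal C$ as the families bounded in Euclidean norm. Redefine $\mathcal R$ as the families bounded in $H^{s'}$ for every $s'<s$. All bounds are to be uniform in $(\xi,\lambda)$.

For $s'>d/2$, smooth functions map bounded subsets of $H^{s'}$ to bounded subsets (Moser's estimate; Taylor, 2011, Ch. 13). Kernels in $\mathcal C$ give bounded multipliers. Convolution with $\zeta_J$ loses an arbitrarily small amount of smoothness. Thus the network operations preserve $\mathcal R$, while $\Psi_t$ and $\Gamma_{t,j}$ preserve $\mathcal C$. Induction over the steps, using (2) and (3), places all fields in $\mathcal R$.

The correlation argument now applies unchanged and gives (11), with $\Sigma\le C_{s',Z}K^{-s'}$ for every $s'<s$. Choose $Z$ large and $s'$ close to $s$. Optimality of the exponents was shown in Section 4.2. ∎

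**Sobolev and Hölder data.** It remains to verify the examples following Definition 3.6. Let $f\in H^s\cap L^\infty$ and $n=\lceil s\rceil$. Let $f_K$ be the de la Vallée-Poussin mean of $f$, whose multiplier equals $1$ for $|k|\le K$ and $0$ for $|k|>2K$. Then

$$\|f_K\|_\infty\le C,\qquad\|f-f_K\|\le CK^{-s},\qquad\|f_K\|_{H^n}\le CK^{n-s}.$$

Interpolation gives $\|f-f_K\|_{L^{2n/j}}\le CK^{-sj/n}$. For $|y|\le1/K$, the Gagliardo–Nirenberg inequality (Taylor, 2011, Ch. 13) gives

$$\|\mathsf d_y^jf_K\|_{L^{2n/j}}\le CK^{-j}\|\nabla^jf_K\|_{L^{2n/j}}\le CK^{-j}\|f_K\|_\infty^{1-j/n}\|f_K\|_{H^n}^{j/n}\le CK^{-sj/n}.$$

For $f\in C^s$, we have directly $\|\mathsf d_y^jf\|_\infty\le CK^{-\min(j,s)}\le CK^{-sj/n}$. This bound passes to every grid.
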